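# A nearly tight lower bound on pure dynamic programs for approximating restricted shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation scheme of Lorenz and Raz for the restricted shortest path problem uses two tests. A shortest path computation locates the optimal cost within a factor of $n$, and a dynamic program with $O(mn/\varepsilon)$ operations locates it within a factor of $1+\varepsilon$. We prove that both are nearly optimal among *pure* tests. These are fixed systems of minimum and sum recurrences, possibly cyclic, which may depend arbitrarily on the graph, the costs and the budget, but not on the delays.

For all constants $C,\delta>0$, all $n\le m\le n^2$ and all $n^{-C}\le\varepsilon\le n$, with $n$ large, we construct a directed graph with at most $n$ nodes and $m$ edges on which every pure $\varepsilon$-test has size at least $mn^{1-\delta}/\varepsilon$. Scaling achieves $O(mn/\varepsilon)$ throughout this range. The proof uses no complexity assumption.

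## 1. Introduction

In the restricted shortest path problem every edge has a cost and a delay, and one seeks the cheapest $s$–$t$ path whose delay is at most $T$. Building on Hassin [9], Lorenz and Raz [17] gave a $(1+\varepsilon)$-approximation for general directed graphs that runs in time $O(mn(\log\log n+1/\varepsilon))$. They first estimate the optimum within a factor of $n$, by computing shortest paths in subgraphs of cheap edges. They then refine the estimate with a dynamic program on scaled costs, run first with $\varepsilon=1$ and finally with the required accuracy.

Later work reduced or removed the $\log\log n$ term [7,10,21], but kept the term $mn/\varepsilon$. Ashvinkumar, Bernstein and Karczmarz [5] obtained a dynamic program of size $\tilde O(n^2/\varepsilon)$ for acyclic graphs. If the delay bound may also be exceeded by a factor of $1+\varepsilon$, faster algorithms exist for general graphs [5], including a near-linear one for fixed $\varepsilon$ [4].

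We ask how much can be gained by designing a better recurrence. The tests of [17] process the delays only by adding them and taking minima. Many other recurrences share this property. They may round unevenly, search from both ends, precompute paths between hubs, divide and conquer, or run Dijkstra's algorithm in an expanded network, as Phillips does [19].

Our main result (Theorem 4) is that, in the worst case, no such recurrence saves a polynomial factor if it is fixed before the delays are seen. Its size must be at least $mn^{1-\delta}/\varepsilon$, at every edge density and for every $\varepsilon$ from $n^{-C}$ up to $n$. Within this model there are three consequences.

- The three factors $m$, $n$ and $1/\varepsilon$ are needed simultaneously. Even the test with $\varepsilon=1$ needs size $mn^{1-o(1)}$.
- A test of almost linear size cannot improve the initial factor $n$ to $n^{1-\Omega(1)}$.
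- Cycles in the graph are expensive. Dense general graphs need size $n^{3-o(1)}/\varepsilon$, while the recurrence of [5] for acyclic graphs has size $\tilde O(n^2/\varepsilon)$.

The closest earlier lower bounds are conditional and concern the exact problem [1,16]. They transfer to approximation by taking $\varepsilon$ so small that the answer is exact. This yields at most $m/\varepsilon$, and nothing superlinear for constant $\varepsilon$. Moreover, the hypotheses used in [16] have recently been refuted [2]. Unconditional bounds for $(\min,+)$ circuits go back to Jerrum and Snir [11]; see [12]. Jukna and Schnitger [13] studied the optimality of the Bellman–Ford recurrence among switching networks. Jukna and Seiwert [14] studied circuits that approximate the computed value, whereas here it is the budget that is relaxed. Ordinary shortest paths have programs of size $O(m)$ in our model, so our bound is caused by the budget alone.

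The proof borrows the exchange of subtrees that is standard for $(\min,+)$ circuits [11,12], the sunflower and spread lemmas, and Wang's potential argument for deterministic approximate counting [20]. We add two steps. The first shows that each table entry can describe only a bounded number of subpaths, with essentially fixed endpoints. The second extracts a left-to-right counter from a program that assembles those subpaths in an arbitrary order.

Section 2 defines the model and states the known results that we use. Section 3 constructs the instance and proves the bound.

## 2. Problem definition and known results

**Definition 1.** Let $G$ be a directed graph with $n$ nodes, $m$ edges, a source $s$ and a target $t$. Each edge $e$ has a cost $c_e\ge0$ and a delay $d_e\ge 0$. For a budget $B>0$, let $\mathrm{del}(B)$ be the least delay of an $s$–$t$ path of cost at most $B$, or $\infty$ if there is none. Paths are simple.

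**Definition 2.** A *pure program* $\Pi$ has finitely many *entries*, one of which is the output, and *rules* of the forms
$$X\to 0,\qquad X\to d_e,\qquad X\to Y+Z .$$
Its size $|\Pi|$ is the number of rules. A *derivation* is a finite tree obtained by expanding the output entry with rules until only zeros and delays remain. The *value* $\Pi(d)$ is the least sum of the leaves of a derivation.

Thus an entry is the minimum of the right-hand sides of its rules. Every $(\min,+)$ circuit on the inputs $0$ and $d_e$ is a pure program of proportional size. Entries may also depend on one another cyclically. The value can still be computed in time $O(|\Pi|\log|\Pi|)$, by Knuth's generalization of Dijkstra's algorithm [15].

**Definition 3.** A pure program is a *pure $\varepsilon$-test* for $(G,c,B)$ if, for all delays $d\ge0$,
$$\mathrm{del}((1+\varepsilon)B)\le\Pi(d)\le\mathrm{del}(B).$$

Comparing $\Pi(d)$ with $T$ gives an $\varepsilon$-test in the sense of [17]. If $\Pi(d)>T$, the optimal cost exceeds $B$. Otherwise it is at most $(1+\varepsilon)B$. We do not charge for constructing $\Pi$.

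**Theorem 1** (scaling; see [10,17,21])**.** *Every $(G,c,B)$ has a pure $\varepsilon$-test of size $O(m+mn/\varepsilon)$, for every $\varepsilon>0$.*

**Proof.** Put $\tilde c_e=\lfloor nc_e/(\varepsilon B)\rfloor$. For each integer $0\le i\le n/\varepsilon$ use the rule $D(s,i)\to0$. For each edge $e=(u,v)$ with $\tilde c_e\le i$ use $D(v,i)\to D(u,i-\tilde c_e)+E_e$, where $E_e\to d_e$. The output is $D(t,\lfloor n/\varepsilon\rfloor)$.

The derivations are the $s$–$t$ walks of scaled cost at most $n/\varepsilon$. They include all paths of cost at most $B$. Each of them contains an $s$–$t$ path of cost at most $(\varepsilon B/n)(n/\varepsilon+n)=(1+\varepsilon)B$. □

At $\varepsilon=n$ this has size $O(m)$, as does the shortest path computation on the edges of cost at most $B$ that underlies the initial estimate of [17].

A random set $A$ is *$R$-spread* if $\Pr[S\subseteq A]\le R^{-|S|}$ for every set $S$.

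**Theorem 2** (spread lemma [3,8], in the form of [18, Theorem 1.2])**.** *There is an absolute constant $C_0$ with the following property. Let $A$ be an $R$-spread random subset of a finite set, with $|A|\le k$, $k\ge2$ and $R\ge C_0\log k$. Then a uniformly random subset of the ground set contains a set in the support of $A$ with probability at least $0.9$.*

**Theorem 3** (Erdős and Rado [6])**.** *Among more than $p!(k-1)^p$ distinct sets of size $p$, there are $k$ whose pairwise intersections are all equal.*

## 3. Main results

We choose a random sequence of nodes, called a route, and count the rules that serve it, with suitable weights. Lemma 5 shows that a typical route needs a large total weight. Lemma 6 shows that any one rule supplies little weight on average. We begin with the only two properties of a test that the proof uses.

**Lemma 1.** *Let $\Pi$ be a pure $\varepsilon$-test.*

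*(a) The edges of every derivation contain an $s$–$t$ path of cost at most $(1+\varepsilon)B$.*

*(b) Every $s$–$t$ path of cost at most $B$ has a derivation that uses each of its edges once, and no other edge.*

**Proof.** For (a), give delay 0 to the edges of the derivation and delay 1 to all others. Then $\mathrm{del}((1+\varepsilon)B)\le\Pi(d)=0$.

For (b), give delay 1 to the edges of the path $P$ and delay $n$ to all others. Some derivation has value at most $|P|<n$, so it uses only edges of $P$. By (a) it uses all of them, and hence each exactly once. □

**The instance.** Fix an integer $C\ge1$ and $0<\delta<1$. Constants in $O(\cdot)$ may depend on these two numbers, and $n$ is sufficiently large. Let $n\le m\le n^2$, and assume for now that $n^{-C}\le\varepsilon\le n^{1-\delta/2}$. Define the constants
$$a=\lceil(4C+32)/\delta\rceil,\qquad h=a^2,\qquad r=4a(C+4).$$
Let $\beta$ be the largest power of two with $\beta^{h+3a}\le n$. Let $\ell$ be the smallest power of two with $\ell\ge(C+2)\log_2n$. Then $\beta$ exceeds every fixed power of $\ell$, and $n\le\beta^{h+4a}$. Put
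$$L=\beta^h,\qquad w=\beta^a,\qquad \Delta=\min\{L,\lfloor m/(Lw^2\beta)\rfloor\},$$
$$b=\Big\lfloor\frac{L}{2(1+\varepsilon)\beta^2}\Big\rfloor,\qquad q=1+\Big\lfloor\frac1{2\varepsilon\beta^3}\Big\rfloor,\qquad B=(q-1)\beta L+b .$$
These choices give
$$\Delta\ge\beta,\qquad L\Delta\ge \frac m{\beta^{8a}},\qquad b\ge4\beta,\qquad bq\ge \frac L{\varepsilon\beta^6},\tag{1}$$
$$(1+\varepsilon)B-(q-1)\beta L\le L/\beta^2.\tag{2}$$
For the last inequality in (1), use $q\ge1$ when $\varepsilon\ge1$, and $q\ge1/(2\varepsilon\beta^3)$ otherwise.

For each *residue* $u\in\mathbb Z_L$, the graph $G$ has $\ell^2$ *sites*, each consisting of $w$ nodes. A node of residue $u$ is joined to all other nodes whose residues lie in $\Delta u+\{0,\dots,\Delta-1\}$. The source is joined to all site nodes, and all site nodes are joined to the target. Each connection consists of parallel edges, one for each cost in
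$$\{0,1,2,4,\dots,2^{\ell-1}\}+\{0,1\}.$$
There are $O(Lw\ell^2)$ nodes and $O(L\Delta w^2\ell^5)$ edges. Parallel edges will be removed at the end.

Let $\Pi$ be a pure $\varepsilon$-test for this instance. We may assume $|\Pi|\le n^{C+3}$, since otherwise the desired bound holds.

**Entries have few endpoints.** A *route* is the node sequence $s=v_0,v_1,\dots,v_L=t$ of a path whose internal nodes lie in distinct sites. Its sequence of sites is its *track*. There are $w^{L-1}$ routes over each track.

We call $1,\dots,L$ the *slots*; slot $j$ leads from $v_{j-1}$ to $v_j$. A *cut point* of a set of slots is an index $1\le p<L$ such that the set contains exactly one of $p$ and $p+1$. A *run* of the set is a maximal interval in it.

A derivation *follows* a route if its edges consist of exactly one edge for each slot of the route. The route then *uses* the entries and rules of that derivation. The *inside* of an occurrence of an entry is the set of slots whose edges lie below it. An entry is *popular* for a track if at least a $w^{-r/2}$ fraction of the routes over the track use it.

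**Lemma 2.** *Let $X$ be an entry.*

*(a) In derivations that follow routes over one track $\tau$, all occurrences of $X$ have the same inside, and the same nodes $v_p$ at its cut points. Denote this set of nodes by $\partial(X,\tau)$.*

*(b) If $X$ is popular for $\tau$, then $|\partial(X,\tau)|\le r$.*

*(c) As $\tau$ ranges over all tracks for which $X$ is popular, $\partial(X,\tau)$ takes $O(1)$ values.*

**Proof.** Suppose that $X$ occurs with inside $I$ for a route $\pi$, and with inside $I'$ for a route $\pi'$. Replace the first subtree by the second. Lemma 1(a) gives:

$(*)$ The steps of $\pi$ outside $I$, together with the steps of $\pi'$ in $I'$, contain an $s$–$t$ path.

(a) If both routes lie over $\tau$, such a path needs a step in every slot. Hence $I\subseteq I'$, and $I=I'$ by symmetry. There is now exactly one step per slot, so the routes agree at the cut points.

(b) Let $\pi$ be uniform among the routes over $\tau$ that use $X$, viewed as sets of internal nodes. Choose a largest set $K$ with $\Pr[K\subseteq\pi]\ge w^{-|K|/2}$, and call it the *core*. Popularity gives $\Pr[K\subseteq\pi]\le w^{r/2-|K|}$, so $|K|\le r$. Every such route contains $\partial(X,\tau)$, so maximality gives $\partial(X,\tau)\subseteq K$.

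(c) Maximality also shows that, conditioned on $K\subseteq\pi$, the set $\pi\setminus K$ is $\sqrt w$-spread. List the core in track order as $x_1,\dots,x_p$. It divides the route into $p+1$ stretches, each contained in the inside of $X$ or disjoint from it. Call this sequence of $p+1$ bits the *signature*. The list and the signature determine $\partial(X,\tau)$.

Suppose that the number of values exceeds a sufficiently large constant, and choose one track for each value. Many of these tracks share $p$ and the signature. Their lists are distinct, and each core has at most $p!$ orderings. By Theorem 3, some $p^p+1$ of the cores have equal pairwise intersections. Two of these, $K$ and $K'$, assign the same list index to every common node.

Condition the random route belonging to $K$ on containing $K$ and avoiding $K'\setminus K$. Given the first condition, the second has probability at least $1-r/\sqrt w\ge1/2$. Thus $\pi\setminus K$ remains $(\sqrt w/2)$-spread. Do the same for $K'$. Apply Theorem 2 to a uniformly random set of nodes and to its complement. This yields routes $\pi\supseteq K$ and $\pi'\supseteq K'$ that use $X$ and whose common internal nodes are exactly $K\cap K'$.

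The common nodes occur in the same order on both routes. Between consecutive common nodes, counting $s$ and $t$, a path in the union must therefore follow one route throughout. Since the two values of $\partial$ differ, the signature changes at some index $i$ with $x_i\ne x_i'$. Between the common nodes surrounding this index, $\pi$ has a step in the inside of $X$ and $\pi'$ has a step outside it. Both alternatives are broken, contradicting $(*)$. □

Call a route *good* if every entry that it uses is popular for its track. Since $w^{r/2}\ge n^{C+4}$, all but a $1/n$ fraction of the routes over any track are good.

**Counting along a route.** A *pattern* is a vector $x\in\{0,1\}^L$ with at most $b$ ones. The next lemma is Wang's argument [20, Section 2.2], adapted to sparse patterns.

**Lemma 3.** *Suppose that each pattern $x$ is assigned numbers $\mu_0(x),\dots,\mu_L(x)$ with*
$$\mu_0=0,\qquad\mu_j\ge\mu_{j-1}+x_j,\qquad\mu_L\le L/4.$$
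*Let $\Gamma_j$ be the set of values taken by $\mu_j$. Then $\sum_{j=0}^{L-1}|\Gamma_j|\ge\frac34(b+1)L$.*

**Proof.** Put $g_0(x)=0$, and let $g_j(x)$ be the least element of $\Gamma_j$ that is at least $g_{j-1}(x)+x_j$. By induction it exists, is at most $\mu_j(x)$, and depends only on $x_1,\dots,x_j$.

For $0\le k\le b$, let $G_j(k)$ be the maximum of $g_j(x)$ over patterns with at most $k$ ones. Then $G_{j+1}(k)\ge G_j(k)$, and $G_{j+1}(k)\ge G_j(k-1)+1$ for $k\ge1$. The function $G_j$ is nondecreasing and takes at most $|\Gamma_j|$ values. Thus $G_j(k)=G_j(k-1)$ for at least $b+1-|\Gamma_j|$ indices $k$.

It follows that $\sum_kG_j(k)$ grows by at least $b+1-|\Gamma_j|$ from $j$ to $j+1$. This sum starts at 0 and ends at no more than $(b+1)L/4$. □

A derivation need not read the slots in order, and its order may depend on the pattern. The following definition retains what we know about it.

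**Definition 4.** A *parse* of a pattern $x$ is a binary tree whose leaves are the slots, in any order. We identify a vertex $V$ with the set of slots below it. Every vertex has at most $r$ cut points and carries a number $\sigma(V)$, such that

- $\sigma(\{j\})=x_j$;
- $\sigma(V)\ge\sigma(V')+\sigma(V'')$ when $V$ has children $V'$ and $V''$;
- $\sigma$ is at most $L/\beta^2$ at the root.

Let $V_j$ be the lowest vertex in which $j$ belongs to a run of length at least $4\ell$. The *record* of $j$ is $(j,V_j,\sigma(V_j))$. For a record $(j,V,\sigma)$, let $k$ be the length of the run of $V$ containing $j$. The *scale* of the record is
$$\kappa=\begin{cases}k&\text{if }\sigma\le2\beta|V|,\\ \sigma&\text{otherwise.}\end{cases}$$

For $1\le i\le h$, divide the slots into consecutive *blocks of level $i$*, each of length $\beta^i$. Call $(j,V)$, or a record beginning with it, *inner* if both of the following hold:

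- $j$ is outside the first two and the last two blocks of level $h-1$;
- more than $r+3$ blocks of level $h-1$ are not contained in $V$.

**Lemma 4.** *Suppose that a parse is given for every pattern. Summing over the distinct inner records of all these parses,*
$$\sum\frac1\kappa\ \ge\ \frac b{2\beta^{r+3}}.$$

**Proof.** From each parse we build a sequence $\mu$ as in Lemma 3, such that the record of $j$ leaves few possibilities for $\mu_j$. Fix a pattern and its parse. Any two vertices are nested or disjoint, and $\sigma$ is nonnegative and monotone under inclusion.

The *rank* of $V$ is $\lfloor\log_2|V|\rfloor$. There are at most $\ell$ ranks. A vertex has at most one child of its own rank, so the vertices of each rank form vertical paths, called *spines*. The tops of the spines of one rank are disjoint.

Give $V$ the weight $\sigma(V)$ if it is the top of its spine, and the weight $\sigma(\text{parent of }V)-\sigma(V)$ otherwise. The weights on a spine sum to at most twice the value of $\sigma$ at its top. The *mass* of a slot $p$ is the total weight of the vertices that have $p$ as a cut point. The total mass is at most $2r\ell L/\beta^2$.

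**Claim 1.** *Let $V\subseteq V'$ lie on one spine.*

*(a) If an interval $J$ has one end in $V$ and the other outside $V'$, then $\sigma(V')-\sigma(V)\le\mathrm{mass}(J)$.*

*(b) The slots $p$ with $p,p+1\in V'\setminus V$ have total mass at most $3r\ell(\sigma(V')-\sigma(V))$.*

*Proof.* (a) Every vertex $U$ with $V\subseteq U\subsetneq V'$ has a cut point in $J$. The weights of these vertices sum to $\sigma(V')-\sigma(V)$.

(b) A vertex $U$ with such a cut point is properly contained in $V'$ and is not contained in $V$. Those $U$ that contain $V$ have total weight at most $\sigma(V')-\sigma(V)$. Any other $U$ has smaller rank than $V$, so the top of its spine lies in $V'\setminus V$. For each rank, the values of $\sigma$ at these tops sum to at most $\sigma(V')-\sigma(V)$. The total weight is therefore at most $(1+2\ell)(\sigma(V')-\sigma(V))$, and each weight is counted at most $r$ times. □

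Call a block of level $i$ *heavy* if its mass is at least $\theta_i=(\beta/\ell^4)^{i-1}$. The single block of level $h$ is not heavy.

Let $W$ be a block of level $i\ge2$. Its *parts* are its subblocks of level $i-1$, numbered $1,\dots,\beta$. Consider a slot $j$ in part $\alpha$.

- The slot is *full* in $W$ if $V_j$ contains all but at most $r+3$ parts.
- It is *anchored* in $W$ if it is not full, $3\le\alpha\le\beta-2$, all cut points of $V_j$ in $W$ lie in parts $\alpha-1,\alpha,\alpha+1$, and $V_j$ contains the first or the last slot of $W$.

Both properties depend only on $(j,V_j)$ and $W$.

**Claim 2.** *Suppose that $W$ is not heavy. One can declare some of its parts* skipped, *and choose integers $0\le\gamma(\alpha)\le\beta/(4h)-1$, so that the following hold.*

*(a) The first two and last two parts are skipped. So are all parts containing a full slot, and all parts within distance 2 of a heavy part.*

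*(b) $\gamma(\alpha+1)\ge\gamma(\alpha)$, with strict inequality if part $\alpha$ is skipped.*

*(c) If an unskipped part $\alpha$ contains an anchored slot $j$, then $\gamma(\alpha)$ belongs to a set of size $O(\ell^3)$ that depends only on $i$ and $\sigma(V_j)$.*

*Proof.* Only $O(1)$ parts contain full slots. Indeed, the vertices $V_j$ of full slots each contain more than half of $W$, so they are nested. Let $V$ be the smallest. Full slots outside $V$ lie in at most $r+3$ parts. A full slot in $V$ belongs to a run shorter than $4\ell$ in a child of $V$. It is therefore within $4\ell$ of one of the at most $2r$ cut points of the children.

An anchored slot $j$ in part $\alpha$ has one of two types. It is *left* if $V_j$ contains all parts up to $\alpha-2$ and is disjoint from all parts from $\alpha+2$ on. It is *right* in the opposite situation. Its *class* consists of its type and the rank of $V_j$. Vertices of the same type share an end of $W$, so the vertices of one class lie on one spine.

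Order the at most $2\ell$ classes by listing the left classes by increasing rank, and then the right classes by decreasing rank. Suppose that anchored slots $j,j'$ lie in parts $\alpha$ and $\alpha'\ge\alpha+4$. Looking at part $\alpha+2$ shows that $V_j\subset V_{j'}$ if both are left, and $V_j\supset V_{j'}$ if both are right. If $j$ were right and $j'$ left, the two vertices would intersect without being nested. Hence the class of $j$ is at most that of $j'$.

Skip the parts required by (a). For each class, also skip all parts within distance 3 of the last part in which the class occurs. Now let $j,j'$ be anchored slots in unskipped parts $\alpha\le\alpha'$. The class of $j'$ occurs in a part numbered at least $\alpha+4$, since otherwise $\alpha$ would be skipped. So the class of $j$ is at most that of $j'$. In particular, each unskipped part contains at most one class, and the classes appear in order.

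Let $N(\alpha)$ be the number of skipped parts before $\alpha$. There are fewer than $\beta/\ell^4$ heavy parts, so $N(\alpha)=O(\beta/\ell^4)$. For an anchored slot put
$$z_j=\pm\,15r\ell\,\sigma(V_j)/\theta_{i-1},$$
with the plus sign for left slots. We show that slots $j,j'$ of the same class, in unskipped parts $\alpha\le\alpha'$, satisfy
$$N(\alpha')-N(\alpha)-O(\ell)\ \le\ z_{j'}-z_j\ \le\ 15r\beta/\ell^3.\tag{3}$$
The upper bound is Claim 1(a) with $J=W$. For the lower bound, let $H$ be the number of heavy parts between $\alpha$ and $\alpha'$. Then $N(\alpha')-N(\alpha)\le5H+O(\ell)$.

If $H>0$, these heavy parts are at distance at least 3 from both $\alpha$ and $\alpha'$. They and their neighbors lie in $V_{j'}\setminus V_j$ for a left class, and in $V_j\setminus V_{j'}$ for a right class. Claim 1(b) gives $z_{j'}-z_j\ge5H$.

If $H=0$, we need only consider $z_{j'}<z_j$. In that case the smaller of the two vertices contains one of the parts $\alpha'-2$ and $\alpha'+2$, and the larger is disjoint from the other. None of the five parts from $\alpha'-2$ to $\alpha'+2$ is heavy. Claim 1(a) gives $z_j-z_{j'}\le75r\ell$. This proves (3).

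For an unskipped part $\alpha$ containing anchored slots, let $e_0(\alpha)$ be the maximum of $\lfloor z_j\rfloor-N(\alpha_j)$ over the slots $j$ of its class that lie in unskipped parts $\alpha_j\le\alpha$. Within a class, $e_0$ is nondecreasing and, by (3), grows by $O(\beta/\ell^3)$. Also by (3), every anchored slot $j$ of part $\alpha$ satisfies
$$|N(\alpha)+e_0(\alpha)-z_j|=O(\ell).\tag{4}$$

Define a nondecreasing function $e$ by scanning the parts from left to right, starting with the value 0. Where $e_0$ is undefined, keep the current value. Elsewhere set $e=e_0+R$, where $R$ depends only on the class. We take $R$ to be the least integer multiple of $\beta/\ell^2$ for which $e$ does not decrease when the class is first met. Each class raises $e$ by $O(\beta/\ell^2)$.

Put $\gamma=N+e$. Then $0\le\gamma=O(\beta/\ell)$, which is within the required range, and (b) holds. By (4), $\gamma(\alpha)$ is congruent modulo $\beta/\ell^2$ to an integer within $O(\ell)$ of $\pm15r\ell\sigma(V_j)/\theta_{i-1}$. There are $O(\ell^3)$ such integers in $[0,\beta)$, which proves (c). □

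We now construct $\mu$. *Examine* the block of level $h$ by applying Claim 2 to it. Recursively examine every unskipped part of level at least 2. Claim 2(a) implies:

$(**)$ If $i<h$, and the level-$i$ block of $j$ or an adjacent level-$i$ block is heavy, then $j$ lies in a skipped block of level at least $i$.

For $2\le i\le h$, let $W$ be the level-$i$ block of $j$, and let $W^-$ be the number of slots before $W$. If $W$ is not examined, put $F_i(j)=W^-/(4h)$. If $W$ is examined and $j$ is the $p$th slot of its part $\alpha$, put
$$F_i(j)=\frac{W^-}{4h}+\beta^{i-1}\gamma(\alpha)+\begin{cases}p&\text{if part }\alpha\text{ is skipped},\\0&\text{otherwise.}\end{cases}$$
Set $F_i(0)=0$. On $W$, the values of $F_i$ lie between $W^-/(4h)$ and $(W^-+|W|)/(4h)$. By Claim 2(b), $F_i$ is nondecreasing, and it rises by at least 1 at every slot of a skipped block of level $i-1$.

Let $\mu_j=\sum_{i=2}^hF_i(j)$. Then $\mu_L\le L/4$. If $x_j=1$, the leaf $\{j\}$ puts mass $1=\theta_1$ on slot $j$ or $j-1$. By $(**)$, $j$ lies in a skipped block, so $\mu_j\ge\mu_{j-1}+1$. Thus Lemma 3 applies.

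It remains to count the values of $\mu_j$ over all patterns. The number $\mu_j$ is determined by $j$, the level of the skipped block containing $j$ (if there is one), and one value of $\gamma$ for each examined block containing $j$. If the record of $j$ is not inner, its block of level $h-1$ is skipped. All such records together therefore give at most $\beta$ values.

Fix an inner record $(j,V,\sigma)$. There are $h$ choices for the skipped level or its absence. There are at most $\beta$ choices for $\gamma$ in the block just above the skipped one. In every other examined block $W$ containing $j$, the part of $j$ is unskipped, and one of three cases holds.

1. The slot $j$ is anchored in $W$. Then $\gamma$ has $O(\ell^3)$ possible values.
2. Some cut point of $V$ lies in $W$ but outside the part of $j$. Each cut point causes this at only one level, so these levels contribute a factor of at most $\beta^r$.
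3. $V$ contains neither end of $W$. Then $|W|\ge k$.

In case 3 we have $|W|\ge\kappa$. This needs proof only when $\sigma>2\beta|V|$. Choose $i$ with $\beta^i\le\sigma<\beta^{i+1}$, so that $1\le i<h$. The top of the spine of $V$ has fewer than $2|V|<\beta^i$ slots, so it has a cut point within $\beta^i$ of $j$. Its weight is at least $\sigma\ge\theta_i$. By $(**)$, every examined block containing $j$ has length at least $\beta^{i+1}>\sigma$.

The levels in case 3 thus contribute a factor of at most $\beta L/\kappa$. The number of values of $\mu_j$ compatible with the record is at most
$$h\cdot\beta\cdot O(\ell^3)^h\cdot\beta^r\cdot\beta L/\kappa\ \le\ \beta^{r+3}L/\kappa .$$
Lemma 3 now gives $\frac34bL\le\beta L+\beta^{r+3}L\sum1/\kappa$. Since $b\ge4\beta$, the lemma follows. □

**From records to rules.** Fix a good route, and write $I(X)$ for the inside of an entry that it uses. An *attachment* is a rule $X\to Y+Z$ used by the route, together with a slot $j\in I(X)$, such that

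- the run of $j$ in $I(X)$ has length $k\ge4\ell$;
- the run of $j$ in $I(Y)$ or $I(Z)$, whichever contains $j$, is shorter than $4\ell$;
- $(j,I(X))$ is inner.

The *weight* of the attachment is $1/k$.

**Lemma 5.** *The attachments of a good route have total weight at least $bq/(2\beta^{r+6})$.*

**Proof.** We add random background costs $y_1,\dots,y_L$ to the patterns. Consider the dyadic intervals of slots with lengths from $\ell$ to $L/\beta$. Call two of them *partners* if one is a translate of the other by a nonzero multiple of $L/\beta$. For every ordered pair of partners, choose $U_{J,J'}$ independently and uniformly from $\{0,\dots,q-1\}$. Give each dyadic interval $Q$ of length $\ell$ the value
$$(q-1)\beta\ell+\sum_{J\supseteq Q}\ \sum_{J'\text{ partner of }J}(U_{J,J'}-U_{J',J}).$$
This is an integer in $[0,2^\ell)$. Distribute its binary expansion over the $\ell$ slots of $Q$, so that the $i$th slot receives $0$ or $2^{i-1}$. This defines $y$. The total of $y$ is always $(q-1)\beta L$.

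For a used entry $X$, let $M(X)$ be the largest total cost below an occurrence of $X$ in a derivation following the route. This number does not depend on $y$. By Lemma 2(a), exchanging two subtrees with the same root entry preserves the property of following the route. Hence $M(X)\ge M(Y)+M(Z)$ for every used rule $X\to Y+Z$. By Lemma 1(a), $M$ is at most $(1+\varepsilon)B$ at the output.

Fix $y$. For each pattern $x$, the path along the route with costs $y_j+x_j$ has total cost at most $B$. Take its derivation from Lemma 1(b). Delete the subtrees that contain no edge, and suppress the vertices left with one child. At a remaining internal vertex $V$ with entry $X$, put
$$\sigma(V)=M(X)-y(V),\qquad\text{where }y(V)=\sum_{j\in V}y_j.$$
At the leaves put $\sigma(\{j\})=x_j$. Lemma 2(b) and (2) show that this is a parse.

Every inner record comes from an attachment. For fixed $y$, each attachment gives at most one record, and that record has $0\le\sigma\le L$. By Lemma 4, it suffices to show that the expected contribution of an attachment to $\sum1/\kappa$ is at most $\beta^3/(qk)$.

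Let $V=I(X)$. Since $(j,V)$ is inner and $V$ has at most $r$ cut points, $V$ is disjoint from some block of level $h-1$. The longest run of $V$ has length at least $\max\{4\ell,|V|/(r+1)\}$. It therefore contains a dyadic interval $J$ with $\max\{\ell,|V|/\beta\}\le|J|\le L/\beta$. Let $J'$ be the partner of $J$ in a block that $V$ misses.

Once all other variables are fixed, $y(V)$ is a constant plus $(|J|/\ell)U_{J,J'}$. Thus, for $\lambda\ge|V|$,
$$\Pr[0\le M(X)-y(V)\le\lambda]\le\frac{\lambda\ell/|J|+1}{q}\le\frac{2\ell\beta\lambda}{q|V|}.$$
The range $0\le\sigma\le2\beta|V|$ contributes at most $4\ell\beta^2/(qk)$ to the expectation. The remaining values fall into at most $\ell$ ranges $\lambda<\sigma\le2\lambda$, each contributing at most $4\ell\beta/(q|V|)$. As $|V|\ge k$, the total is at most $\beta^3/(qk)$. □

**A random route.** Choose $u_1$ uniformly from $\mathbb Z_L$. For $1\le p<L-1$, let $u_{p+1}=\Delta u_p+\xi_p$, where the $\xi_p$ are independent and uniform in $\{0,\dots,\Delta-1\}$. Every $u_p$ is uniform. Given the walk up to time $p$, the residue $u_{p+i}$ is a fixed shift of a uniform integer in $[0,\Delta^i)$. Since $\beta\le\Delta\le L$, for every residue $u$ we have
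$$\Pr[u_{p+i}=u\mid u_1,\dots,u_p]\le\begin{cases}2/\Delta&\text{if }i\ge1,\\2/L&\text{if }i\ge h.\end{cases}\tag{5}$$

By (5), the probability that a given residue is visited $\ell$ times within one class of times modulo $h$ is at most $2^\ell/\ell!$. So with probability $1-o(1)$, no residue is visited more than $h\ell\le\ell^2$ times. In that event, send the $i$th visit to each residue to its $i$th site, and choose a uniform node in every visited site. The experiment produces a good route with probability at least $1/2$. When it does not, we say that there are no attachments.

**Lemma 6.** *For each rule, the expected total weight of its attachments is at most $\beta^2/(L\Delta)$.*

**Proof.** Let the rule be $X\to Y+Z$. By Lemma 2(b,c), there is a fixed set $R$ of $O(1)$ residues with the following property: whenever a good route uses the rule, $u_p\in R$ at all cut points $p$ of $I(Y)$ and $I(Z)$. These include the cut points of $I(X)$. On any route the rule has $O(\ell)$ attachments, because their slots lie in $O(1)$ runs shorter than $4\ell$.

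Let $k$ be a power of two. We show that the probability of an attachment with run length in $[k,2k)$ is $O(\ell\beta k/(L\Delta))$. Write its short run as $p+1,\dots,p'$, where $1\le p'-p<4\ell$. Both $p$ and $p'$ are cut points, since the attachment is inner.

Suppose that $k\ge L/\beta$. There are $O(L\ell)$ choices of $(p,p')$. By (5), each has $u_p,u_{p'}\in R$ with probability $O(1/(L\Delta))$. This gives the claimed bound.

Suppose that $k<L/\beta$. Then the long run reaches neither end of the route, so it too is delimited by two cut points. Take the one on the side where the long run extends farther beyond the short run. Together with $p$ and $p'$, it gives three distinct times spanning at least half of the long run. Their span is at least $2\ell\ge2h$, so one of the two gaps is at least $h$. By (5), all three residues lie in $R$ with probability $O(1/(L^2\Delta))$. There are $O(L\ell k)$ choices of the three times, which again gives the bound.

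Multiply by the $O(\ell)$ attachments, each of weight at most $1/k$, and sum over at most $\ell$ values of $k$. The result is $O(\ell^3\beta/(L\Delta))$, which is at most $\beta^2/(L\Delta)$. □

The lower bound follows by comparing the last two lemmas.

**Theorem 4.** *Fix $C\ge1$ and $0<\delta<1$. For all sufficiently large $n$, all $n\le m\le n^2$ and all $n^{-C}\le\varepsilon\le n$, there is a simple directed graph with at most $n$ nodes and at most $m$ edges, with polynomially bounded nonnegative integer costs and a budget $B$, for which every pure $\varepsilon$-test has size at least*
$$\frac{m\,n^{1-\delta}}{\varepsilon}.$$

**Proof.** We may take $C$ to be an integer. If $\varepsilon>n^{1-\delta/2}$, the claimed bound is less than $mn^{-\delta/2}$. Take an acyclic graph with $\Omega(m)$ edges of cost zero, each lying on an $s$–$t$ path. By Lemma 1(b), every edge needs a rule of its own.

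Otherwise use the instance above. By Lemmas 5 and 6, the expected total weight of all attachments lies between the two sides of
$$\frac12\cdot\frac{bq}{2\beta^{r+6}}\ \le\ |\Pi|\cdot\frac{\beta^2}{L\Delta}.$$
Using (1) and $L\ge n/\beta^{4a}$, we obtain
$$|\Pi|\ \ge\ \frac{mn}{\varepsilon\,\beta^{\,r+12a+15}}.$$
Here $r+12a+15\le a(4C+32)\le\delta h$, and $\beta^h\le n$. This is the required bound.

Finally we remove the parallel edges. Replace each node $v\ne s$ by copies $(v,c)$, one for each of the $O(\ell)$ cost values. Replace an edge of cost $c$ from $u$ to $v$ by edges of cost $c$ from all copies of $u$ to $(v,c)$. Join the copies of $t$ to a new target by edges of cost zero. The new graph is simple, with $O(Lw\ell^3)\le n$ nodes and $O(L\Delta w^2\ell^6)\le m$ edges.

Give each new edge the delay of its original, and give the final edges delay zero. Old paths lift to new paths, and new paths project to old walks, so the function $\mathrm{del}$ is unchanged. A pure test for the new graph therefore yields one of no greater size for the old graph. □

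Delays entered the argument only through Lemma 1 and this last substitution. Theorem 4 therefore holds even for programs that are required to be correct only on integer delays between 0 and $n$.

## 4. Discussion

Theorems 1 and 4 determine the worst-case size of a pure test, up to a factor of $n^{o(1)}$, for $n^{-C}\le\varepsilon\le n$. The initial factor-$n$ estimate of Lorenz and Raz, their test with $\varepsilon=1$, and their final dynamic program all lie on the same optimal trade-off between size and accuracy.

The theorem is not a running time bound for arbitrary algorithms. It does not cover recurrences that are chosen after inspecting the delays, recurrences that are chosen at random and may err, or operations other than minimum and sum. The near-linear bicriteria algorithm of [4], for example, averages table entries with weights that depend on both costs and delays. Theorem 4 shows that some departure from pure programs is necessary for any polynomial improvement of the test.

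Two questions remain. One is whether the loss of $n^\delta$ can be replaced by a constant. The other is whether the same trade-off holds for randomized pure programs; our proof does not show this, because Lemma 3 needs a single program that handles every pattern.
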